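# The best weights for weighted-path-following in $P_*(\kappa)$-LCP: upper bounds and matching examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a weighted-path-following method for $P_*(\kappa)$-linear complementarity problems can gain from the best choice of its weight vector $w$. Let $L=\log\frac n\epsilon\ge1$ and $\sigma\ge1$. Every strictly feasible problem has a vector $w>0$ with $\max(w)/\min(w)\le\sigma$ whose path can be followed from gap $n$ to gap $\epsilon$, in a two-sided neighborhood of constant width, by
$$O\Big(\sqrt{1+\kappa}\;L\,\min\big\{\sqrt n,\ \sqrt{n/\sigma}+\sqrt{1+\kappa}\;L\big\}\Big)$$
straight steps. For $\sigma=n$ this is $O((1+\kappa)\log^2\frac n\epsilon)$. For suitable weights, the full-Newton step algorithm with a constant update parameter satisfies the same bound with $1+\kappa$ in place of $\sqrt{1+\kappa}$. The weights come from Brouwer's theorem, and we give no efficient way to find them. Conversely, we construct a single problem on which every such $w$ needs the displayed number of steps, up to a constant factor. This construction assumes $L\ge C\Lambda$ and $n\ge C((1+\kappa)\Lambda^2+\log L)$, where $\Lambda=\log(2n\sigma(1+\kappa))$ and $C$ depends only on the width of the neighborhood.

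**Mathematics Subject Classification.** 90C33, 90C51, 90C60.

**Keywords.** Linear complementarity problems, $P_*(\kappa)$-matrix, weighted-path-following, full-Newton step, lower bounds.

## 1. Introduction

Given a $P_*(\kappa)$-matrix $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem ($P_*(\kappa)$-LCP) asks for $x,y\in\mathbf R^n$ with
$$y=Mx+q,\qquad x^Ty=0,\qquad x,y\ge0.\tag{1.1}$$
Linear optimization (LO) gives skew-symmetric matrices, for which $\kappa=0$.

Kojima *et al.* [9] solved (1.1) by following the central path, with $O((1+\kappa)\sqrt n)$ iterations for each halving of the gap $x^Ty$. Ma, Végh and Vladu [11] recently lowered this to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. Weighted-path-following methods keep the products $x_iy_i$ nearly proportional to a fixed vector $w>0$; see Ding and Li [6] and Jansen *et al.* [8]. For $P_*(\kappa)$-LCP, Achache [1] analyzed such a method with full-Newton steps and obtained the bound
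$$O\Big((1+\kappa)\,\sigma_C(w)\sqrt n\,\log\frac n\epsilon\Big),\qquad \sigma_C(w)=\frac{\max(w)}{\min(w)}.\tag{1.2}$$

The bound (1.2) is smallest for equal weights, but unequal weights are known to be useful. E.-Nagy and Végh [7] reduce $\kappa$ by rescaling the rows of $M$, which amounts to choosing a weighted path. Mądry [12] and Lee and Sidford [10] accelerate methods for flows and for LO by changing the weights during the run. All these bounds still contain a power of the dimension or of the rank.

As for lower bounds in LO, Todd and Ye [14] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods. Deza *et al.* [5] came within logarithmic factors of $\sqrt n$ by repeating redundant constraints, which is a bad choice of weights. Allamigeon *et al.* [2, 4] ruled out strongly polynomial bounds. These results do not give the order of the iteration count when $w$ is chosen in the best way for the problem at hand.

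The purpose of this paper is to find that order. Put $L=\log\frac n\epsilon\ge1$, allow all weights with $\sigma_C(w)\le\sigma$, and let
$$D=\min\Big\{n,\ \frac n\sigma+(1+\kappa)L^2\Big\}.\tag{1.3}$$
We count straight steps from gap $n$ to gap $\epsilon$ along which the ratios $x_iy_i/w_i$ stay within a constant factor of each other. There are three results.

- Every strictly feasible problem has weights for which $O(\sqrt{(1+\kappa)D}\,L)$ steps suffice (Theorem 3.2). For $\sigma=n$ this is $O((1+\kappa)L^2)$, and no power of $n$ remains.
- The algorithm of [1], started on a suitable weighted path with $\sigma_C(w)\le n$ and run with a suitable constant update parameter, stops after $O((1+\kappa)^2L^2)$ iterations (Theorem 3.3).
- There is a problem on which all allowed weights need $\Omega(\sqrt{(1+\kappa)D}\,L)$ steps (Theorem 4.7). This requires $L\ge C\Lambda$ and $n\ge C((1+\kappa)\Lambda^2+\log L)$, where $\Lambda=\log(2n\sigma(1+\kappa))$. For $\kappa=0$ the problem is an LO problem.

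The first two are existence results: the weights depend on $M$, $q$ and $\epsilon$, and we do not compute them. Under its assumptions, the third result shows that the square of the logarithm and the factor $1+\kappa$ in $O((1+\kappa)L^2)$ are both necessary when $n\ge(1+\kappa)L^2$.

Section 2 describes the weighted path, the algorithm and the measure of complexity. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 contains some remarks.

Products, quotients, absolute values and inequalities of vectors are taken componentwise. The vector of ones is $e$, and $\alpha_+=\max\{\alpha,0\}$ for a real number $\alpha$. Logarithms are natural unless a base is shown.

## 2. Weighted-path-following for $P_*(\kappa)$-LCP

The following assumption is in force throughout.

**Assumption 2.1.** The set $\mathcal F^0=\{(x,y): y=Mx+q,\ x>0,\ y>0\}$ is not empty, and $M$ is a $P_*(\kappa)$-matrix, that is,
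$$x^TMx+4\kappa\sum_i\big(x_i(Mx)_i\big)_+\ge0\qquad\text{for all }x\in\mathbf R^n.\tag{2.1}$$

By (2.1), if $\Delta y=M\Delta x$ then
$$\sum_i|\Delta x_i\Delta y_i|\le(2+4\kappa)\sum_i(\Delta x_i\Delta y_i)_+.\tag{2.2}$$

### 2.1. The weighted path and its neighborhood

Under Assumption 2.1, the map $(x,y)\mapsto xy$ is a homeomorphism from $\mathcal F^0$ onto the set of positive vectors [9, Chapter 4]. The point with $xy=w$ is called the *$w$-center*. The $tw$-centers, $t>0$, form the *weighted path* of $w$. For $\Gamma\ge2$ we use the neighborhood
$$\mathcal N_\Gamma(w)=\{(x,y)\in\mathcal F^0:\ tw\le xy\le\Gamma tw\ \text{ for some }t>0\}.$$

### 2.2. The full-Newton step algorithm

The Newton direction at $(x,y)\in\mathcal F^0$ for a target $\bar w\ge0$ is the unique solution of
$$\Delta y=M\Delta x,\qquad y\Delta x+x\Delta y=\bar w-xy.\tag{2.3}$$
The full step gives $x^+=x+\Delta x$ and $y^+=y+\Delta y$, with $x^+y^+=\bar w+\Delta x\Delta y$. For $0\le\alpha\le1$,
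$$(x+\alpha\Delta x)(y+\alpha\Delta y)=(1-\alpha)\,xy+\alpha(1-\alpha)\,\bar w+\alpha^2x^+y^+.\tag{2.4}$$
If $x^+y^+>0$, the right side is positive for all such $\alpha$, and so $(x^+,y^+)\in\mathcal F^0$.

The algorithm of [1] has an initial target $w^0$ and an update parameter $\theta\in(0,1)$. We start it exactly on the path.

**Algorithm 2.2.** Let $(x,y)$ be the $w^0$-center and let $\bar w=w^0$. While $x^Ty>\epsilon$, take the full-Newton step for the target $\bar w$, and then replace $\bar w$ by $(1-\theta)\bar w$.

### 2.3. The number of steps

Let $\operatorname{seg}_\Gamma(w)$ be the least number of segments of a polygonal curve that lies in $\mathcal N_\Gamma(w)$, starts at a point with $x^Ty\ge n$ and ends at a point with $x^Ty\le\epsilon$.

This number bounds from below the iteration count of any method that achieves the same gap reduction by full or damped Newton steps toward nonnegative multiples of $w$ and keeps its *iterates* in $\mathcal N_\Gamma(w)$. Indeed, the product vectors allowed in $\mathcal N_\Gamma(w)$, together with $0$, form a convex cone. A damped step is a full step toward a convex combination of $xy$ and the target. So (2.4) shows that the whole step lies in the neighborhood.

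The proximity condition of [1] is a special case. The measure used there is
$$\delta(x,y;\bar w)=\frac1{2\sqrt{\min(\bar w)}}\Big\|\frac{\bar w-xy}{\sqrt{xy}}\Big\|_2 .$$
If $\delta\le1$, then $\sqrt2-1\le\sqrt{x_iy_i/\bar w_i}\le\sqrt2+1$ for all $i$, and hence $(x,y)\in\mathcal N_{34}(\bar w)$.

## 3. Complexity analysis with the best weights

We first prove a selection lemma. We then apply it to chords of the weighted path and to Algorithm 2.2. For a parameter $0<\tau\le\frac14$, put
$$B=\min\Big\{n,\ \frac n\sigma+\frac{L^2}{\tau^2}\Big\},\qquad\theta=\frac{\tau}{6\sqrt B},\qquad J=\Big\lceil\frac{L+1}\theta\Big\rceil.\tag{3.1}$$
Then $\theta\le\frac1{24}$, $J\le3L/\theta$ and $(1-\theta)^Jn\le\epsilon/2$. For $w\in[1,\sigma]^n$ we write
$$w^k=(1-\theta)^k\,\frac{n}{e^Tw}\,w,\qquad k=0,\dots,J.$$

### 3.1. Choice of the weights

Inequality (2.2) controls a weighted average of the errors made in one step. The next lemma turns such a bound into a bound on every component. As in [10, 12], components with large errors receive more weight. Here this is done once for the whole run.

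**Lemma 3.1.** *Let $\gamma>0$, and let $f^1,\dots,f^J:[1,\sigma]^n\to\mathbf R^n$ be continuous and nonnegative, with*
$$w^Tf^k(w)\le\gamma\theta^2\,e^Tw\qquad\text{for all }w\text{ and }k.$$
*Then there is $w\in[1,\sigma]^n$ such that $e^Tw\le2n$ and $f^k_i(w)\le\gamma\tau^2$ for all $i$ and $k$.*

*Proof.* Define a continuous map $\Psi$ of $[1,\sigma]^n$ into itself by
$$\Psi_i(w)=\min\Big\{\sigma,\ 1+\frac{w_i}{2\gamma\theta^2J}\sum_{k=1}^Jf_i^k(w)\Big\}.$$
By Brouwer's theorem it has a fixed point $w$. Summing over $i$ gives $e^Tw\le n+\frac12e^Tw$, so $e^Tw\le2n$. Therefore $f_i^k(w)\le2\gamma\theta^2n/w_i$. If $n/w_i\le B$, this is at most $\gamma\tau^2$.

Suppose that $n/w_i>B$. Then $B<n$, so $B=n/\sigma+L^2/\tau^2$, and hence $w_i<\sigma$. The minimum defining $\Psi_i(w)=w_i$ is thus attained by its second term. It follows that
$$\sum_kf_i^k(w)<2\gamma\theta^2J\le6\gamma\theta L=\frac{\gamma\tau L}{\sqrt B}\le\gamma\tau^2.\qquad\square$$

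### 3.2. Bound for straight steps

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\sigma\ge1$ and $L\ge1$. There is $w>0$ with $\sigma_C(w)\le\sigma$ such that, with $D$ as in (1.3),*
$$\operatorname{seg}_2(w)\le288\sqrt{(1+\kappa)D}\;L.$$

*Proof.* Take $\tau=1/(4\sqrt{1+\kappa})$. Then $B\le16D$ and $J\le18\sqrt B\,L/\tau\le288\sqrt{(1+\kappa)D}\,L$.

Let $(x^k,y^k)$ be the $w^k$-center. For $1\le k\le J$ put $\Delta x=x^k-x^{k-1}$, $\Delta y=y^k-y^{k-1}$ and $f^k(w)=|\Delta x\Delta y|/w^{k-1}$. The function $f^k$ is continuous. By the arithmetic-geometric mean inequality,
$$\Delta x\Delta y=w^{k-1}+w^k-(x^ky^{k-1}+x^{k-1}y^k)\le\big(1-\sqrt{1-\theta}\big)^2w^{k-1}\le\theta^2w^{k-1}.$$
By (2.2), Lemma 3.1 applies with $\gamma=2+4\kappa$. It gives a vector $w$ with $f^k_i(w)\le\frac14$ for all $i$ and $k$.

On the segment between two consecutive centers, the product vector is
$$(1-\alpha)w^{k-1}+\alpha w^k-\alpha(1-\alpha)\Delta x\Delta y,\qquad0\le\alpha\le1.$$
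It lies between $(1-\frac1{24}-\frac1{16})w^{k-1}$ and $(1+\frac1{16})w^{k-1}$, so the segment lies in $\mathcal N_2(w)$. The first center has gap $n$ and the last has gap at most $\epsilon$. $\square$

### 3.3. Bound for the full-Newton step algorithm

**Theorem 3.3.** *Let Assumption 2.1 hold, let $\sigma\ge1$ and $L\ge1$, and define $\theta$ by (3.1) with $\tau=1/(4+8\kappa)$. There is $w^0>0$ with $e^Tw^0=n$ and $\sigma_C(w^0)\le\sigma$ for which Algorithm 2.2 stays in $\mathcal N_2(w^0)$ and stops after*
$$O\Big((1+\kappa)L\,\min\big\{\sqrt n,\ \sqrt{n/\sigma}+(1+\kappa)L\big\}\Big)$$
*iterations. For $\sigma=n$ the bound is $O((1+\kappa)^2\log^2\frac n\epsilon)$.*

*Proof.* For some weights the algorithm may leave $\mathcal F^0$. We therefore use an auxiliary recursion that is defined for every $w\in[1,\sigma]^n$.

Let $\phi^0=\hat\phi^0=0$. Given $\phi^{k-1}\in[-\tau,\tau]^n$, let $(x,y)$ be the center of $w^{k-1}(e+\phi^{k-1})$, and let $(\Delta x,\Delta y)$ solve (2.3) with target $w^k$. Put $\hat\phi^k=\Delta x\Delta y/w^k$, and let $\phi^k$ be the projection of $\hat\phi^k$ onto $[-\tau,\tau]^n$. The functions $f^k(w)=|\hat\phi^k|$ are continuous. Let $\bar f_k=w^Tf^k(w)/e^Tw$.

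For every $i$,
$$4\Delta x_i\Delta y_i\le\frac{(y_i\Delta x_i+x_i\Delta y_i)^2}{x_iy_i}=w_i^{k-1}\frac{(\theta+\phi_i^{k-1})^2}{1+\phi_i^{k-1}}\le\frac{2w_i^{k-1}}{1-\tau}\big(\theta^2+\tau f_i^{k-1}\big).$$
Together with (2.2), this gives
$$\bar f_k\le\frac{1+2\kappa}{(1-\theta)(1-\tau)}\big(\theta^2+\tau\bar f_{k-1}\big)\le\frac{\theta^2}{2\tau}+\frac{\bar f_{k-1}}2 .$$
Since $\bar f_0=0$, we get $\bar f_k\le\theta^2/\tau$ for all $k$. Lemma 3.1 with $\gamma=1/\tau$ now gives a vector $w$ with $|\hat\phi^k|\le\tau e$, that is, $\phi^k=\hat\phi^k$ for all $k\le J$.

For this $w$, the $k$th Newton step of the recursion ends at a point with product vector $w^k(e+\phi^k)>0$. By (2.4) this point lies in $\mathcal F^0$, so it is the center of $w^k(e+\phi^k)$. Hence the recursion coincides with Algorithm 2.2, apart from the first step of the algorithm, which is zero.

The iterates lie in $\mathcal N_2(w^0)$ because $(1+\tau)/(1-\tau)<2$. At $k=J$ the gap is at most $(1+\tau)(1-\theta)^Jn\le\epsilon$. So the algorithm stops within $J+1\le1+18\sqrt B\,L/\tau$ iterations. $\square$

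## 4. A problem that is hard for all weights of bounded ratio

The example has a scalar variable $h$ and two groups of constraints. Each group describes a piecewise linear function of $h$ with $N$ breakpoints. As the gap decreases, the path runs through the breakpoints of the two groups in turn. While it runs through one group, the constraints of the other group push $h$ upward with a force proportional to $(1+2\kappa)$ times their total weight. Whatever the weights are, one group is the lighter one. The path is pressed so close to many of its breakpoints that no segment can cut across them.

### 4.1. Construction

Fix $n$, $\kappa\ge0$, $\sigma\ge1$ and $\Gamma\ge2$. Let $N\ge8$ and $m\ge0$ be integers, let $0<\eta\le\frac12$, and put
$$b_i=(1-\eta)^i\quad(0\le i\le N),\qquad R=1/b_N,\qquad Q=\Gamma\sigma n.$$
We assume that
$$6N+12m+7\le n/2,\qquad R\ge(2+4\kappa)Q.\tag{4.1}$$
Then $R\ge48N$. Moreover $\eta N\le\log R\le2\eta N$, which gives $\eta\ge1/(2N)\ge1/R$.

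**Sources.** Put $R_m=R^{12}$. For $0\le l<m$ put $R_l=2R_{l+1}^2$ and $a_l=2R_{l+1}$. Then
$$\log R_0\le13\cdot2^m\log R.\tag{4.2}$$
A *source* consists of variables $u_0,\dots,u_m\ge0$ and the constraints
$$u_{l+1}\le a_lu_l,\qquad u_{l+1}\le a_lv_l\qquad(0\le l<m),$$
where $v_l$ abbreviates $1+u_0+\dots+u_{l-1}$. This recursion of minima and sums is adapted from [2].

For $g>0$ define
$$U_0=g,\quad V_0=1,\qquad U_{l+1}=a_l\min\{U_l,V_l\},\quad V_{l+1}=U_l+V_l.$$
Each of these functions $F$ of $g$ is positive, continuous and nondecreasing, and satisfies $F(\alpha g)\le\alpha F(g)$ for $\alpha\ge1$. Every feasible point of a source with $u_0>0$ has $u_l\le U_l(u_0)$ and $v_l\le V_l(u_0)$. The point $u_l=U_l(g)$ is feasible and has $v_l=V_l(g)$. We write $F_1=U_m$ and $F_2=V_m$.

**Lemma 4.1.** *There are points $1/R_0=g_0<g_1<\dots<g_{2^m}=R_0$ at which $F_1/F_2$ is alternately at most $R^{-12}$ and at least $R^{12}$.*

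*Proof.* We show by induction on $l$ that there are $2^l+1$ such points for $U_l/V_l$, with the thresholds $1/R_l$ and $R_l$. For $l=0$ take the two endpoints. Next,
$$\frac{U_{l+1}}{V_{l+1}}=\frac{a_l}{1+\max\{U_l/V_l,\ V_l/U_l\}}.$$
At the old points this is at most $a_l/R_l=1/R_{l+1}$. Between two consecutive old points there is a point with $U_l=V_l$, where it equals $R_{l+1}$. $\square$

**The linear program.** Take four disjoint sources. Let $\beta_1$ and $c_2$ be the variables $u_m$ of the first two. Let $\beta_2$ and $c_1$ be the expressions $v_m$ of the other two. Add variables $h\ge0$ and $\xi_{si}\ge0$, for $s=1,2$ and $1\le i\le N$, and the following constraints, whose multipliers are shown on the right:
$$\begin{aligned}
\xi_{si}-h+b_i\beta_s&\ge0&&[\mu_{si}],\\
R^3h-\xi_{si}&\ge0&&[\rho_{si}],\\
R^6c_s-\textstyle\sum_ib_i\xi_{si}&\ge0&&[\pi_s],\\
h&\ge0&&[\nu_l],\quad1\le l\le n_0.
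\end{aligned}$$
Here $n_0=n-(6N+12m+7)\ge n/2$. The objective is to minimize the sum of the four variables $u_0$. We write $\bar s=3-s$.

**The LCP.** The program has the form $\min\{q'^Tz: Az+q''\ge0,\ z\ge0\}$ with $q',q''\ge0$. Let $x\in\mathbf R^n$ consist of $z$ and the multipliers, and put
$$M_0=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}q'\\q''\end{pmatrix}\ge0.$$
The matrix $M$ agrees with $M_0$ except in the row of $h$. That row of $y=Mx+q$ is
$$y_h=\sum_{s,i}\mu_{si}-(1+2\kappa)\Big(R^3\sum_{s,i}\rho_{si}+\sum_l\nu_l\Big).\tag{4.3}$$
For $\kappa=0$ we have $M=M_0$. The component of $y$ paired with $\xi_{si}$ is
$$\lambda_{si}=b_i\pi_s+\rho_{si}-\mu_{si}.\tag{4.4}$$

### 4.2. The $P_*(\kappa)$ property

An *elementary vector* of a subspace is a nonzero vector of the subspace whose support is minimal under inclusion. By Rockafellar [13], every vector $\zeta$ of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\zeta$.

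**Lemma 4.2.** *Let $\mathcal L$ be the space of vectors $(\lambda,\mu,\rho,\pi,\Phi)\in\mathbf R^{3N+2}$ with*
$$\lambda_i+\mu_i-\rho_i=b_i\pi\quad(1\le i\le N),\qquad\Phi=\sum_ib_i\mu_i.$$
*Every elementary vector of $\mathcal L$ satisfies $\rho=0$ or $|e^T\mu|\le\frac12R^3|e^T\rho|$.*

*Proof.* The support of an elementary vector is a minimal dependent set of columns. So if its entries occur in only $k$ of the equations, there are at most $k+1$ of them.

The vector with $\lambda_i=\rho_i=1$ and all other entries zero lies in $\mathcal L$. Hence if $\lambda_i\rho_i\ne0$ for some $i$, minimality gives $\mu=0$ and we are done. Assume from now on that $\lambda_i\rho_i=0$ for all $i$. Then $\rho_i\in\{0,\mu_i-b_i\pi\}$.

Suppose $\pi\ne0$, and scale so that $\pi=1$. Every triple $(\lambda_i,\mu_i,\rho_i)$ is nonzero, and the support has at most $N+2$ elements. So at most one triple has two nonzero entries, and if there is one then $\Phi=0$. A triple with one nonzero entry has $\mu_i\in\{0,b_i\}$ and $\rho_i\in\{0,-b_i\}$. An exceptional triple $j$ has
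$$\mu_j=-\sum_{i\ne j}b_i\mu_i/b_j\in[-NR,0].$$
Thus $|e^T\mu|\le NR$, and every nonzero $\rho_i$ is at most $-1/R$. The claim follows from $NR^2\le\frac12R^3$.

Suppose $\pi=0$. Every nonzero triple has exactly two nonzero entries, one of which is $\mu_i$, and $\rho_i\in\{0,\mu_i\}$. If $k$ triples are nonzero, the support meets $k+1$ equations, so $2k\le k+2$. For $k=1$ we have $\rho=0$ or $\rho=\mu$. For $k=2$ we have $\Phi=0$, so $(\mu_i,\mu_j)=(b_j,-b_i)$ after scaling. Then $\rho=0$, or $\rho=\mu$, or $|e^T\rho|\ge1/R$ while $|e^T\mu|\le1$. The claim holds in each case. $\square$

**Lemma 4.3.** *The pair $(M,q)$ satisfies Assumption 2.1.*

*Proof.* Choose strictly feasible points of the sources, and set all $\xi_{si}=h$ with $h>0$ small. Then all constraints hold strictly. Choose positive multipliers in the following order, each class small enough relative to $1$ and to the earlier classes: those of the bounds on $u_1$, on $u_2$, ..., on $u_m$, then $\pi$, then $\mu$, then $\rho$ and $\nu$. The rows of the variables $u_0$ have constant term $1$. In the row of every other variable of $z$, the earliest class that occurs has positive coefficients. So $\mathcal F^0\ne\emptyset$.

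Now let $x\in\mathbf R^n$ be arbitrary. In the rest of this proof, the *products* are the numbers $x_i(Mx)_i$, and $\beta_s,c_s$ are taken without their constant terms. Since $M_0$ is skew-symmetric,
$$x^TMx=-2\kappa\Big(R^3h\sum_{s,i}\rho_{si}+\sum_lh\nu_l\Big).$$
Each $h\nu_l$ is itself a product. Let $\Sigma_s$ be the sum of the positive products belonging to $\xi_{si},\mu_{si},\rho_{si},\pi_s$ and to the sources of $\beta_s$ and $c_s$, including their multipliers. These sets of coordinates are disjoint for $s=1,2$. To prove (2.1) it therefore suffices to show that
$$R^3h\sum_i\rho_{si}\le2\Sigma_s.\tag{4.5}$$

Drop the index $s$, and put $b=(b_1,\dots,b_N)^T$ and $\Phi=b^T\mu$. By skew-symmetry, the products of the source of $\beta$ add up to $-\beta\Phi$. Those of the source of $c$ add up to $-R^6c\pi$, and together with the product of $\pi$ they give $-\pi\,b^T\xi$. Define
$$\zeta=(\lambda,\mu,\rho,\pi,\Phi),\qquad\omega=(\xi,\ \xi-he+\beta b,\ R^3he-\xi,\ -b^T\xi,\ -\beta).$$
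Then $\zeta\in\mathcal L$ and $\sum_j(\omega_j\zeta_j)_+\le\Sigma_s$. Every $\zeta'=(\lambda',\mu',\rho',\pi',\Phi')\in\mathcal L$ satisfies
$$\omega^T\zeta'=h\,(R^3e^T\rho'-e^T\mu').$$
By Lemma 4.2, it follows that $(\omega^T\zeta')_+\ge\frac12R^3h\,e^T\rho'$ whenever $\zeta'$ is elementary. Write $\zeta=\sum_k\zeta^{(k)}$ as in Rockafellar's theorem. Because the signs agree,
$$\sum_j(\omega_j\zeta_j)_+=\sum_k\sum_j(\omega_j\zeta_j^{(k)})_+\ge\sum_k(\omega^T\zeta^{(k)})_+\ge\tfrac12R^3h\,e^T\rho .$$
This proves (4.5). $\square$

### 4.3. Estimates in the neighborhood

Let $w>0$ be any vector with $\sigma_C(w)\le\sigma$, and let $(x,y)\in\mathcal N_\Gamma(w)$, with $tw\le xy\le\Gamma tw$. Put
$$g=x^Ty,\qquad p=g/Q,\qquad r_s=h/\beta_s,\qquad F_s=F_s(g).$$
Every product $x_iy_i$ is at least $p$.

Let $p_{si}$ be the sum of the three products that belong to $\xi_{si},\mu_{si},\rho_{si}$, and let $w_{si}$ be the sum of their three weights. By (4.4),
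$$p_{si}=b_i\pi_s\xi_{si}+(b_i\beta_s-h)\mu_{si}+R^3h\rho_{si}.\tag{4.6}$$
For every $Z>1$ we also have
$$h\sum_i(\mu_{si}-\rho_{si})\le\frac Z\eta\,r_s\,h\pi_s+\frac1{Z-1}\sum_ip_{si}.\tag{4.7}$$
Indeed, if $b_i\le Zr_s$ we use $\mu_{si}-\rho_{si}\le b_i\pi_s$, and these $b_i$ add up to at most $Zr_s/\eta$. If $b_i>Zr_s$, the slack paired with $\mu_{si}$ is at least $(Z-1)h$, so $h\mu_{si}\le p_{si}/(Z-1)$.

**Lemma 4.4.** *For $s=1,2$ the following hold.*

(a) *$h\pi_s\le R^{-4}p\,r_{\bar s}$.*

(b) *$r_1r_2\ge1$.*

(c) *If $F_s/F_{\bar s}\ge R^{12}$, then $r_s<b_{N-1}$ and $r_{\bar s}>1$.*

*Proof.* Since $q\ge0$, we have $x_i(Mx)_i\le x_iy_i$. So (2.1) gives $x^TMx\ge-4\kappa g$, and hence $q^Tx\le(1+4\kappa)g$. In particular $u_0\le Rg$ in each source, and therefore
$$\beta_s\le RF_s,\qquad c_s\le RF_{\bar s}.\tag{4.8}$$

Next we compare $x$ with an extreme feasible point, as is done for the max central path in [3]. Let $x'$ have $u_l=U_l(g)$ in one chosen source and all other entries zero. Then $y'=M_0x'+q\ge0$. The $h$-entry of $x'$ is zero and $M_0$ is skew-symmetric, so
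$$x'^Ty+x^Ty'=q^Tx'+q^Tx\le(2+4\kappa)g\le Rp.$$
All terms on the left are nonnegative. Since $y_i\ge p/x_i$, we get $x'\le Rx$. Choosing the source of $\beta_s$ gives
$$\beta_s\ge F_s/R.\tag{4.9}$$
Choosing the source of $c_s$ and keeping only the term of $\pi_s$ in $x^Ty'$ gives $R^6F_{\bar s}\pi_s\le Rp$. Since $F_{\bar s}\ge\beta_{\bar s}/R$, this proves (a).

For (b), use (4.3), then (4.7) with $Z=1+2Q\le2R$, and then (a):
$$p\le hy_h\le h\sum_{s,i}(\mu_{si}-\rho_{si})\le\frac{4R}{\eta}R^{-4}p\,r_1r_2+\frac p2.$$
Thus $r_1r_2\ge\eta R^3/8\ge1$.

For (c), suppose that $r_s\ge b_{N-1}$. Then $\xi_{sN}\ge(b_{N-1}-b_N)\beta_s\ge\beta_s/R^2$, and so $R^6c_s\ge b_N\xi_{sN}\ge\beta_s/R^3$. By (4.8) and (4.9) this gives $F_s/F_{\bar s}\le R^{11}$, a contradiction. Hence $r_s<b_{N-1}$, and $r_{\bar s}>1$ by (b). $\square$

From now on, $s$ denotes a group with $\sum_iw_{si}\le\sum_iw_{\bar si}$. This choice depends only on $w$. Let $W$ be the sum of $\sum_iw_{\bar si}$ and the weights of $\nu_1,\dots,\nu_{n_0}$.

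**Lemma 4.5.** *Let $1\le j\le N-1$, and suppose that*
$$40\,\Gamma^2w_{sj}<(1+2\kappa)\eta^2W.\tag{4.10}$$
*Then $r_s$ does not take both values $b_{j+1}$ and $b_{j-1}$ on any segment contained in $\mathcal N_\Gamma(w)$.*

*Proof.* We first show that $\xi_{sj}<\eta h/2$ at every point of $\mathcal N_\Gamma(w)$ with $r_s=b_j$.

At such a point, Lemma 4.4 gives $\beta_{\bar s}\le h$ and $h\pi_{\bar s}\le p/R^4$. By (4.6) and $\xi_{\bar si}\le R^3h$,
$$R^3h\rho_{\bar si}\ge p_{\bar si}-R^3h\pi_{\bar s}\ge\tfrac34p_{\bar si}.$$
In particular $\rho_{\bar si}\ge\pi_{\bar s}$, so (4.4) gives $\mu_{\bar si}\le2\rho_{\bar si}$. Therefore
$$(1+2\kappa)R^3h\rho_{\bar si}-h\mu_{\bar si}\ge\tfrac12(1+2\kappa)\,p_{\bar si}.$$
Since $y_h>0$ and each $h\nu_l$ is a product, (4.3) yields
$$h\sum_i(\mu_{si}-\rho_{si})\ge\tfrac12(1+2\kappa)\,tW.$$
Apply (4.7) with $Z=1+4\Gamma\le5\Gamma$. By the choice of $s$ we have $\sum_ip_{si}\le\Gamma tW$, so the last term of (4.7) is at most $tW/4$. Hence
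$$b_jh\pi_s\ge\frac{(1+2\kappa)\eta\,tW}{20\,\Gamma}.$$
As $h=b_j\beta_s$, equation (4.6) gives $b_j\pi_s\xi_{sj}\le p_{sj}\le\Gamma tw_{sj}$. Dividing and using (4.10), we obtain
$$\frac{\xi_{sj}}h\le\frac{20\,\Gamma^2w_{sj}}{(1+2\kappa)\eta W}<\frac\eta2.$$

Now suppose that a segment in $\mathcal N_\Gamma(w)$ joins a point with $r_s=b_{j+1}$ to a point with $r_s=b_{j-1}$. At each point of the segment, $h/\beta_s$ and $\xi_{sj}/\beta_s$ are convex combinations of their values at the two ends, with the same coefficients. By feasibility, $\xi_{sj}/\beta_s$ is at least $0$ at the first end and at least $b_{j-1}-b_j$ at the second. So at the point with $r_s=b_j$,
$$\frac{\xi_{sj}}{\beta_s}\ge\frac{(b_j-b_{j+1})(b_{j-1}-b_j)}{b_{j-1}-b_{j+1}}\ge\frac{b_j-b_{j+1}}2=\frac{\eta b_j}2 .$$
This says that $\xi_{sj}\ge\eta h/2$, a contradiction. $\square$

### 4.4. Lower bound

**Lemma 4.6.** *Assume (4.1) and*
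$$(1+\kappa)\eta^2\max\{N,n/\sigma\}\ge256\,\Gamma^2.\tag{4.11}$$
*Let $\sigma_C(w)\le\sigma$. Every polygonal curve in $\mathcal N_\Gamma(w)$ from a point with gap at least $R_0$ to a point with gap at most $1/R_0$ has at least $2^mN/8$ segments.*

*Proof.* Since $W\ge\frac n2\min(w)$, every $j$ satisfies $w_{sj}/W\le6\sigma/n$. Since $\sum_jw_{sj}\le W$, at least $N/2$ indices satisfy $w_{sj}/W\le2/N$. These indices have $w_{sj}/W\le6/\max\{N,n/\sigma\}$, so (4.11) implies (4.10) for them. At least $N/2-2\ge N/4$ of them are at most $N-2$. Call those indices *light*.

Cut the curve at the first points where the gap equals $g_{2^m},\dots,g_0$, the values from Lemma 4.1. This gives $2^m$ consecutive arcs. By Lemma 4.4(c), each arc has $r_s<b_{N-1}$ at one end and $r_s>1=b_0$ at the other.

Let $j$ be light. The ends of an arc lie on opposite sides of the interval $(b_{j+1},b_{j-1})$, and by Lemma 4.5 no segment passes across this interval. So the interior of the arc contains a vertex with $r_s\in(b_{j+1},b_{j-1})$. A number belongs to at most two of these intervals. Hence the interior of each arc contains at least $N/8$ vertices. $\square$

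**Theorem 4.7.** *For every $\Gamma\ge2$ there is a constant $C$ with the following property. Let $\kappa\ge0$, $\sigma\ge1$, $L=\log\frac n\epsilon$ and $\Lambda=\log(2n\sigma(1+\kappa))$, and suppose that*
$$L\ge C\Lambda,\qquad n\ge C\big((1+\kappa)\Lambda^2+\log L\big).\tag{4.12}$$
*Then there is a strictly feasible $P_*(\kappa)$-LCP of dimension $n$ such that every $w>0$ with $\sigma_C(w)\le\sigma$ satisfies*
$$\operatorname{seg}_\Gamma(w)\ge2^{-26}\,\Gamma^{-2}\sqrt{(1+\kappa)D}\;L,$$
*where $D$ is given by (1.3). For $\kappa=0$ this LCP is the optimality system of a linear program.*

*Proof.* Put $K=\sqrt{1+\kappa}$, $H=2^{16}\Gamma^2$ and
$$\eta=\frac H{K\sqrt D},\qquad N=\Big\lfloor\min\Big\{\frac n{24},\frac L{52\eta}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\log_2\frac L{52\eta N}\Big\rfloor.$$
We have $K\sqrt D\ge\min\{\sqrt n,L\}$ and $\Lambda\ge\log2$. So for large $C$, (4.12) gives $\eta\le\frac12$ and $N\ge8$. Then $m\ge0$ and $N\ge\min\{n/48,\ L/(104\eta)\}$.

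We check (4.1). Since $D\le n$,
$$\log R\ge\eta N\ge\min\Big\{\frac{H\sqrt n}{48K},\ \frac L{104}\Big\}.$$
For large $C$ the right side is at least $\Lambda+\log(2\Gamma)\ge\log((2+4\kappa)Q)$. In particular $\eta N\ge1$, so $2^m\le L$, and (4.12) gives $12m+7\le n/4$. Also $6N\le n/4$.

Condition (4.11) is equivalent to $\max\{N,n/\sigma\}\ge D/(256H)$. This is clear if $n/\sigma\ge D/2$. Otherwise $K^2L^2\ge D/2$, and then
$$\frac L{104\eta}=\frac{KL\sqrt D}{104H}\ge\frac D{256H}.$$
Since also $n/48\ge D/(256H)$, the condition holds in this case too.

By (4.2), $2\log R_0\le52\cdot2^m\eta N\le L$. Multiply $q$ by $\sqrt{n/R_0}$. This multiplies all feasible points by the same factor and all gaps by $n/R_0$. A polygonal curve from gap at least $n$ to gap at most $\epsilon$ in the scaled problem corresponds to one from gap at least $R_0$ to gap at most $R_0\exp(-L)\le1/R_0$ in the original problem. Lemma 4.3 shows that the scaled problem satisfies Assumption 2.1, and Lemma 4.6 gives
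$$\operatorname{seg}_\Gamma(w)\ge\frac{2^mN}8\ge\frac L{832\eta}\ge\frac{K\sqrt D\,L}{2^{26}\,\Gamma^2}.\qquad\square$$

**Corollary 4.8.** *Fix $\Gamma\ge2$. Under (4.12),*
$$\max_{(M,q)}\ \min_{\sigma_C(w)\le\sigma}\ \operatorname{seg}_\Gamma(w)=\Theta\Big(\sqrt{1+\kappa}\;L\,\min\big\{\sqrt n,\ \sqrt{n/\sigma}+\sqrt{1+\kappa}\;L\big\}\Big),$$
*where the maximum is over all strictly feasible $P_*(\kappa)$-LCP of dimension $n$. In particular, this quantity is $\Theta((1+\kappa)\log^2\frac n\epsilon)$ if $\sigma=n\ge(1+\kappa)L^2$ and $L\ge C'\log(2n)$, where $C'$ depends only on $\Gamma$.*

*Proof.* Since $\operatorname{seg}_\Gamma\le\operatorname{seg}_2$, the first statement follows from Theorems 3.2 and 4.7. In the particular case we have $\Lambda\le3\log(2n)\le3L/C'$, so (4.12) holds when $C'$ is large. $\square$

## 5. Conclusions and remarks

The bound (1.2) grows with the ratio of the weights. For the best weights the dependence is reversed. In the range (4.12), allowing the ratio $\sigma$ reduces the worst-case number of straight steps from order $\sqrt{(1+\kappa)n}\,L$ to order $\sqrt{(1+\kappa)n/\sigma}\,L$, until the level $(1+\kappa)L^2$ is reached. Larger ratios in that range bring no further gain. If $(1+\kappa)L^2\ge n$ and (4.12) holds, the weights gain at most a constant factor in the worst case. For bounded $\kappa$, Algorithm 2.2 attains the optimal order by Theorem 3.3.

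Some restriction on the weights is natural in a lower bound of this kind. Let $M$ have positive principal minors, let $q\ne0$, and let $(x',y')$ and $(x'',y'')$ solve the problems with vectors $q$ and $-q$. For $\alpha\ge0$, the point $(1+\alpha)(x',y')+\alpha(x'',y'')$ is feasible for (1.1), and its product vector is $\alpha(1+\alpha)(x'y''+x''y')$. So if zero weights are allowed, such a problem has a weighted path that is a half-line.

Our lower bound concerns fixed weights and two-sided neighborhoods. It does not cover weights that change during the run, as in [10], or neighborhoods that bound the products only from below. Two further questions are left open. For large $\kappa$ and $\sigma=n$, there is a factor $1+\kappa$ between the bound for Algorithm 2.2 and the bound for straight steps. We also do not know whether the weights of Lemma 3.1 can be found efficiently.
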